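\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fb}{\bar F}

\title{The $D^{(d)}(u_n)$ condition for causal ARMA processes\\ with general innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of the extremal index with a fixed run length rely on the local dependence condition $D^{(d)}(u_n)$. For ARMA processes, this condition has been verified under specific assumptions on the tails of the noise. We study causal ARMA processes whose i.i.d.\ innovations are non-degenerate, have a finite logarithmic moment, and are otherwise arbitrary. Leadbetter's condition $D(u_n)$ always holds. For Lebesgue almost all coefficients, there is a single $d$ such that $D^{(d)}(u_n)$ holds for all these innovation laws. For any given coefficients, a single $d$ serves all the continuous ones if and only if some $d$ serves the Cauchy law. This is always so up to autoregressive order three, and up to order five if the coefficients are rational. Both bounds are sharp. If the non-zero moving average weights are distinct, the extremal index equals one whenever each tail of the innovations lies in the Gumbel or the Weibull domain of attraction.
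\end{abstract}

\section{Introduction}\label{sec:intro}

High values of a time series often arrive in groups. The strength of this grouping is summarized by the extremal index $\theta\in[0,1]$ of \cite{Leadbetter1983}. By \cite{OBrien1987}, under a mixing condition, $\theta$ is the limiting probability that an exceedance is followed by a long run of lower values. The $D^{(d)}(u_n)$ condition of \cite{CHM1991} says that a run of $d-1$ lower values is already long enough. It makes $\theta$ a parameter of the law of $d$ consecutive observations, and it is the basis of the estimators in \cite{Hsing1993,Suveges2007,Ferreira2018}.

The starting point of this paper is \cite{Cai2019}, where the condition is tested and the smallest valid $d$ is estimated. The theory there requires that some finite $d$ is valid and that an upper bound for it is known. Among the examples in \cite{Cai2019}, the AR(1) model needs $d=1$ with Gaussian noise and $d=2$ or $3$ with Cauchy noise, while an ARCH model admits no finite $d$. The smallest valid $d$ thus depends on the far tail of the noise, about which a sample says little. It is natural to ask whether linear dynamics alone guarantee a finite $d$, whatever the noise may be.

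The existing results on extremes of linear processes can be grouped by the tail of the innovations. For stable and regularly varying tails, a cluster is a rescaled copy of the moving average weights (\cite{Rootzen1978,DR1985}), and \cite{CHM1991} has translated $D^{(d)}(u_n)$ into inequalities between these weights. In the Gumbel domain of attraction, results are available for several subclasses: tails of the form $Kx^{a}\exp(-x^{b})$ in \cite{Rootzen1986}, subexponential and convolution equivalent tails in \cite{DR1988}, and smooth Gaussian-like densities in \cite{KL2005}. Regular variation at a finite endpoint is treated in \cite{DR1991}, and a discrete uniform noise in \cite{Chernick1981}. All these works rest on precise knowledge of the tail of the stationary law, which is not available for a general noise.

In this paper, we assume only that the innovations are non-degenerate and have the logarithmic moment that is needed for the process to exist. They need not have a density or belong to a domain of attraction. We prove the following for causal ARMA processes.
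\begin{itemize}
\item The $D(u_n)$ condition always holds (Theorem \ref{thm:mix}).
\item The Cauchy law decides whether a common run length exists. If $D^{(d)}(u_n)$ holds for some $d$ with Cauchy noise, then a possibly larger $d$, explicit in terms of the weights, is valid for every noise without an atom at its upper endpoint (Theorem \ref{thm:main}). For almost all coefficients, there is a $d$ that covers noise with such an atom as well (Theorem \ref{thm:atom}).
\item Exceptional coefficients, for which no $d$ is valid with Cauchy noise, exist. They first appear at autoregressive order four, and at order six if the coefficients are rational (Theorem \ref{thm:coef}).
\item If the non-zero weights are distinct, then $\theta=1$ for every noise with each tail in the Gumbel or the Weibull domain (Theorem \ref{thm:light}).
\end{itemize}
To the best of our knowledge, $D^{(d)}(u_n)$ has not been established before for general ARMA models without a regularity assumption on the tails. As an application, we obtain the consistency of the estimator of \cite{Cai2019} when a valid $d$ lies in its search range, the noise has some finite power moment, and the number of exceedances grows faster than $\log n$.

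Our proofs avoid tail asymptotics. We show that at the end of a run of lower values, the influence of the past has, with high probability, fallen a fixed fraction below the threshold. It then decays geometrically, and H\"older continuity of the stationary law shows that it cannot produce a later exceedance. The analysis of the weights uses methods developed for the signs of linear recurrence sequences in \cite{BG2007,OW2014a,OW2014b,Almagor2021}.

Section \ref{sec:main} presents the results and Section \ref{sec:ex} gives examples, including the exceptional models. Section \ref{sec:concl} concludes. The proofs are in Appendices \ref{sec:proof} and \ref{sec:lem}.

\section{Local dependence and asymptotic properties}\label{sec:main}

\subsection{Preliminary results}

Let $\{X_t\}$ be strictly stationary with a continuous marginal distribution function $F$, tail $\Fb=1-F$ and upper endpoint $x^*\le\infty$. Write $M_{i,j}=\max_{i\le t\le j}X_t$, with $M_{i,j}=-\infty$ for $i>j$. Throughout, $u_n$ denotes any sequence with $n\Fb(u_n)\to\tau\in(0,\infty)$. The sequence $\{X_t\}$ has extremal index $\theta$ if $\P(M_{1,n}\le u_n)\to e^{-\theta\tau}$ for all such $u_n$.

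\emph{Condition $D(u_n)$.} Let $\alpha_{n,l}$ be the maximum of
$$
\Big|\P\Big(\max_{t\in I\cup J}X_t\le u_n\Big)-\P\Big(\max_{t\in I}X_t\le u_n\Big)\P\Big(\max_{t\in J}X_t\le u_n\Big)\Big|
$$
over $I,J\subset\{1,\dots,n\}$ with $\min J-\max I\ge l$. Then $\alpha_{n,l_n}\to0$ for some $l_n=o(n)$.

\emph{Condition $D^{(d)}(u_n)$.} There are integers $r_n\to\infty$ and $l_n$ with $r_n=o(n)$, $l_n=o(r_n)$ and $n\alpha_{n,l_n}=o(r_n)$, such that
$$
n\P(X_1>u_n\ge M_{2,d},\ M_{d+1,r_n}>u_n)\to0 .
$$

Put $\Delta(s,u)=\P(M_{1,s-1}\le u\mid X_0>u)$. The role of the two conditions is explained by the following result.

\begin{proposition}[\cite{OBrien1987}; \cite{CHM1991}, Section 1]\label{prop:chm}
If $D(u_n)$ and $D^{(d)}(u_n)$ hold, then
$$
\P(M_{1,n}\le u_n)-\exp\{-\tau\Delta(d,u_n)\}\to0 .
$$
\end{proposition}

We consider the ARMA$(p,q)$ equation with real coefficients,
\begin{equation}\label{eq:arma}
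X_t-\phi_1X_{t-1}-\dots-\phi_pX_{t-p}=Z_t+\xi_1Z_{t-1}+\dots+\xi_qZ_{t-q},\qquad t\in\Z .
\end{equation}
Let $\Phi(z)=1-\sum_i\phi_iz^i$ and $\Xi(z)=1+\sum_i\xi_iz^i$. We make two standing assumptions.
\begin{itemize}
\item[(A1)] $p\ge1$, $\phi_p\ne0$, and $\Phi$ has no zero in $\{|z|\le1\}$ and no zero in common with $\Xi$.
\item[(A2)] The $Z_t$ are independent copies of a non-degenerate variable $Z$ with $\E\log^+|Z|<\infty$.
\end{itemize}
The omitted case $p=0$ is $q$-dependent. Under (A1), the logarithmic moment is necessary for a stationary solution to exist (\cite{BL2010}). The solution is
$$
X_t=\sum_{j\ge0}\psi_jZ_{t-j},\qquad\text{where }\sum_{j\ge0}\psi_jz^j=\Xi(z)/\Phi(z),\quad \psi_0=1 .
$$
We call the $\psi_j$ the \emph{weights}. By the \emph{roots} of the model we mean the reciprocals of the zeros of $\Phi$, with the same multiplicities. Let $\F_0=\sigma(Z_t,\,t\le0)$.

\subsection{The $D(u_n)$ condition}

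Mixing properties of ARMA processes are usually derived from a density of the innovations, cf.\ \cite{PT1985}. Without one, even an AR(1) process may fail to be strongly mixing (\cite{Andrews1984}). The exceedances of a single level behave better. Define
$$
\alpha(l)=\sup_{u\in\mathbb R}\ \sup\big\{|\P(A\cap B)-\P(A)\P(B)|:\ A\in\F_0,\ B\in\sigma(\one\{X_t>u\},\,t\ge l)\big\}.
$$

\begin{theorem}\label{thm:mix}
Assume (A1) and (A2). Then $F$ is H\"older continuous and $\alpha(l)\to0$ as $l\to\infty$. In particular, $D(u_n)$ holds. If $\E|Z|^\delta<\infty$ for some $\delta>0$, then $\alpha(l)$ decays geometrically.
\end{theorem}

The proofs of all theorems are given in Appendix \ref{sec:proof}. By Theorem \ref{thm:mix}, the sequences $l_n=\lceil n^{1/2}\rceil$ and $r_n=\lceil n^{3/4}+n\alpha(l_n)^{1/2}\rceil$ meet the growth requirements in Condition $D^{(d)}(u_n)$. That condition therefore follows, for all $\tau$, from
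\begin{equation}\label{eq:Dd}
\P(X_0>u\ge M_{1,d-1},\ M_{d,r}>u)=o(\Fb(u))\qquad\text{as }u\uparrow x^*,\ r\Fb(u)\to0 .
\end{equation}
Whenever we assert $D^{(d)}(u_n)$, we prove \eqref{eq:Dd}. Note that \eqref{eq:Dd} remains true when $d$ is increased.

\subsection{The link between the $D^{(d)}(u_n)$ condition and the weights}

Let $\psi_j^\pm=\max(\pm\psi_j,0)$ and $a_\pm=\max_j\psi_j^\pm$. Define the normalized weights
$$
w_j=\psi_j^+/a_++\psi_j^-/a_- ,
$$
where the second term is omitted if $a_-=0$. For $0<\kappa\le1$ we introduce a condition on the weights alone.

\emph{Condition $G(d,\kappa)$.} For both $b=\psi^+$ and $b=\psi^-$,
$$
\min(b_j,b_i)\le\kappa\max_{j<l<j+d}b_l\qquad\text{for all }j\ge0\text{ and }i\ge j+d,
$$
where an empty maximum is zero.

Condition $G(d,1)$ says that, for every $x>0$, consecutive elements of $\{j:\psi_j>x\}$ differ by less than $d$, and likewise for $\{j:\psi_j<-x\}$. It is the type of criterion found in \cite{CHM1991} for regularly varying noise.

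One kind of noise needs separate treatment, and we set it aside for the moment.
\begin{itemize}
\item[(A3)] Either $x^*=\infty$, or $Z$ has no atom at its upper endpoint.
\end{itemize}
Every continuous innovation law satisfies (A3), and so does every law that is unbounded above.

\begin{theorem}\label{thm:main}
Assume (A1). The following statements are equivalent.
\begin{itemize}
\item[(i)] There is a $d$ such that $D^{(d)}(u_n)$ holds for every innovation law satisfying (A2) and (A3).
\item[(ii)] There is a $d$ such that $D^{(d)}(u_n)$ holds for standard Cauchy innovations.
\item[(iii)] There is a $d$ such that $G(d,1)$ holds.
\end{itemize}
If they hold, then all sufficiently large $d$ satisfy
\begin{equation}\label{eq:rule}
G(d,\kappa)\ \text{ for some }\kappa<1,\qquad\text{and}\qquad\sum_{j\ge d}w_j<1 .
\end{equation}
Every $d$ that satisfies \eqref{eq:rule} can be used in (i).
\end{theorem}

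\begin{remark}
The two parts of \eqref{eq:rule} correspond to two ways of reaching a high level. The first deals with clusters caused by one large innovation. The second deals with clusters caused by several innovations, none of which is much larger than is needed to reach the level alone. For an irregular tail, both mechanisms can alternate as the level rises. The rule \eqref{eq:rule} is sufficient, but it does not always give the smallest common run length.
\end{remark}

\subsection{Conditions on the coefficients}

We next examine when the statements of Theorem \ref{thm:main} hold. The answer depends on the arithmetic nature of the coefficients.

\begin{theorem}\label{thm:coef}
Assume (A1). Statements (i)--(iii) of Theorem \ref{thm:main} hold, for any $q$, in each of the following cases.
\begin{itemize}
\item[(a)] No three distinct roots have the same modulus.
\item[(b)] $p\le3$.
\item[(c)] All coefficients in \eqref{eq:arma} are algebraic numbers, and no three distinct multiple roots have the same modulus. This covers all models with rational coefficients that have simple roots or $p\le5$.
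\end{itemize}
The statements fail for some AR(4) models, and for a model with $p=6$ and rational coefficients.
\end{theorem}

Condition (A3) cannot be dropped from Theorem \ref{thm:main}, as an example in Section \ref{sec:ex} shows. It can be dropped for typical coefficients.

\begin{theorem}\label{thm:atom}
Assume (A1). Suppose that the largest modulus of a root is attained either by a single real root, or by a single conjugate pair whose argument is not a rational multiple of $\pi$. Then there is a $d$ such that $D^{(d)}(u_n)$ holds for every innovation law satisfying (A2). For the AR(1) model, one can take $d=2$ if $\phi_1>0$ and $d=3$ if $\phi_1<0$.
\end{theorem}

The assumption holds for Lebesgue almost all coefficients satisfying (A1). Indeed, once the number of real roots is fixed, the excluded configurations of roots form a null set, and the coefficients of $\Phi$ are smooth functions of the roots.

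\subsection{The value and the estimation of $\theta$}

For regularly varying and balanced tails, $\theta$ is known from \cite{DR1985}. We treat light tails under the following assumption of rapid variation.
\begin{itemize}
\item[(A4)] For each sign with $a_\pm>0$ and each $c>1$, $\P(\pm Z>cx)=o(\P(\pm Z>x))$ as $x\to\infty$. This is regarded as true if $\pm Z$ is bounded above.
\end{itemize}

\begin{theorem}\label{thm:light}
Assume (A1)--(A4), and suppose that the non-zero weights are pairwise distinct. Then $D^{(1)}(u_n)$ holds and $\theta=1$.
\end{theorem}

\begin{remark}
Conditions (A2)--(A4) hold if each of $Z$ and $-Z$ belongs to the Gumbel or the Weibull domain of attraction. The weights are distinct for almost all coefficients, because $\psi_i-\psi_j$ is a polynomial in the coefficients that reduces to $\phi_1^i-\phi_1^j$ for the AR(1) model. Some assumption on ties is needed: for subexponential noise in the Gumbel domain, a repeated largest weight produces clusters (\cite{DR1988}).
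\end{remark}

For a general noise, $\theta$ need not exist. The function $\Delta(d,\cdot)$ still governs the maxima, and it can be estimated. Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics, and let
$$
\widehat\Delta_n(s)=\frac1k\sum_{i=1}^{n-s+1}\one\{M_{i+1,i+s-1}\le X_{n-k,n}<X_i\}
$$
be the runs estimator of \cite{Hsing1993}. For a fixed $s_0$, the estimator of \cite{Cai2019} is $\hat\theta_n=\widehat\Delta_n(\hat d)$. Here $\hat d$ is the smallest $s\in\{1,\dots,s_0+1\}$ such that $\widehat\Delta_n(i)-\widehat\Delta_n(i+1)<k^{-1/2}$ for all $s\le i\le s_0$.

\begin{corollary}\label{cor:est}
Assume (A1), (A2) and \eqref{eq:Dd}, as provided by Theorems \ref{thm:main}--\ref{thm:light}.
\begin{itemize}
\item[(a)] We have $\P(M_{1,n}\le u_n)-\exp\{-\tau\Delta(d,u_n)\}\to0$. The extremal index exists and equals $\theta$ if and only if $\Delta(d,u)\to\theta$ as $u\uparrow x^*$.
\item[(b)] Suppose that $\E|Z|^\delta<\infty$ for some $\delta>0$, $s_0\ge d$, $k/\log n\to\infty$ and $k/n\to0$. Let $\Fb(v_n)=k/n$. Then $\hat\theta_n-\Delta(d,v_n)\overset{p}{\to}0$. In particular, $\hat\theta_n\overset{p}{\to}\theta$ whenever $\theta$ exists.
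\end{itemize}
\end{corollary}

\paragraph*{Proof.}
Part (a) follows from Proposition \ref{prop:chm}, because any sequence of levels increasing to $x^*$ has a subsequence that can be embedded in a sequence $u_n$ with $\tau=1$.

For (b), fix $s\ge1$ and let $N_n(s)=\sum_{i\le n-s+1}\one\{M_{i+1,i+s-1}\le v_n<X_i\}$. The covariance of two summands at lag $h$ is at most $k/n$ in absolute value, and also at most $\alpha(h-s+1)$ if $h\ge s$. By Theorem \ref{thm:mix}, the variance of $N_n(s)$ is $O(k\log n)=o(k^2)$. Hence $N_n(s)/k-\Delta(s,v_n)\overset{p}{\to}0$, and in particular $N_n(1)/k\overset{p}{\to}1$.

For $h\ge1$, the process $X_t-X_{t-h}$ satisfies (A1) and (A2), so it has a continuous law. The sample therefore has no ties almost surely. Moving the level from $v_n$ to $X_{n-k,n}$ changes the exceedance status of $|N_n(1)-k|$ observations, and each change affects at most $s$ summands. Thus $\widehat\Delta_n(s)-\Delta(s,v_n)\overset{p}{\to}0$. Finally, $|\hat\theta_n-\widehat\Delta_n(s_0+1)|\le s_0k^{-1/2}$ by the definition of $\hat d$, and $\Delta(d,v_n)-\Delta(s_0+1,v_n)\to0$ by \eqref{eq:Dd}.
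\hfill$\square$

\section{Examples}\label{sec:ex}

We illustrate the rule \eqref{eq:rule} and present three models for which no run length is valid.

\begin{itemize}
\item {\bf AR(2).} Let $X_t=-\frac12X_{t-1}-\frac14X_{t-2}+Z_t$. The weights start with $1,-\frac12,0$ and satisfy $\psi_{j+3}=\psi_j/8$. Hence $G(4,1/8)$ holds and $\sum_{j\ge4}w_j=9/56$. So $D^{(4)}(u_n)$ holds for every noise satisfying (A2) and (A3). Since $G(3,1)$ fails, the proof of Theorem \ref{thm:main} shows that $D^{(3)}(u_n)$ fails for Cauchy noise. Here the rule gives the smallest common run length.

\item {\bf Exceptional AR(4).} For $\omega\in(0,\pi)$, let $s\in(0,1)$ solve $(1-s)^2=4s\cos^2(\omega/2)$. Consider the autoregression with roots
\begin{equation}\label{eq:ar4}
\tfrac12,\qquad\tfrac12e^{\mathrm i\omega},\qquad\tfrac12e^{-\mathrm i\omega},\qquad\tfrac s2 .
\end{equation}
By Proposition \ref{prop:ar4}, there is a dense set of $\omega$ for which $G(d,1)$ fails for every $d$.

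\item {\bf Exceptional rational model.} Let $\cos\omega=3/5$ and
\begin{equation}\label{eq:six}
\psi_j=2^{-j}\{1-j(1-\cos j\omega)\},\qquad j\ge0 .
\end{equation}
These are the weights of a model with $\Phi(z)=(1-z/2)^2(1-3z/5+z^2/4)^2$ and a polynomial $\Xi$ with rational coefficients and degree at most five. The number $(3+4\mathrm i)/5$ is not an algebraic integer, so $\omega/\pi$ is irrational. By Dirichlet's approximation theorem, $1-\cos j\omega\le2\pi^2/j^2$ for infinitely many $j$. Thus infinitely many weights are positive. By equidistribution, their indices have density zero, so the gaps between them are unbounded. Hence $G(d,1)$ fails for every $d$. Recurrences of this form are used in \cite{OW2014a,Almagor2021} to show the effect of multiple roots on sign patterns.

\item {\bf Coin tossing noise.} Let $X_t=Z_{t-1}+\sum_{i\ge0}4^{-i}Z_{t-2i}$, with $\P(Z=0)=\P(Z=1)=1/2$. This is an ARMA$(2,3)$ process, so Theorem \ref{thm:coef}(b) applies to its coefficients. However, (A3) fails. Given $d$, consider the event
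$$
Z_1=Z_3=\dots=Z_{2d-3}=0,\qquad Z_{2d-1}=1,\qquad Z_2=Z_4=\dots=Z_{2d}=1 .
$$
It has probability $4^{-d}$ and is independent of $X_0$. On this event, $M_{1,2d-2}\le x^*-1$ and $X_{2d}\ge X_0$. Hence $D^{(d)}(u_n)$ fails for every $d$.
\end{itemize}

\begin{remark}
A criterion that decides all rational models would have consequences in number theory. The following observation adapts an idea from \cite{OW2014a}. Replace \eqref{eq:six} by $\psi_j=2^{-j}\{1-cj^2(1-\cos j\omega)\}$, with $c$ a positive integer. By the argument above and Lemma \ref{lem:reg}, the statements of Theorem \ref{thm:main} hold if and only if finitely many weights are positive. This happens for some $c$ if and only if the continued fraction of $\arccos(3/5)/(2\pi)$ has bounded partial quotients. As far as we know, it is open whether it does.
\end{remark}

\section{Conclusion}\label{sec:concl}

For almost all causal ARMA models, the $D^{(d)}(u_n)$ condition is a consequence of the dynamics. The smallest valid $d$ depends on the tail of the noise, but it has an upper bound that depends on the coefficients alone. Such a bound is what the procedure of \cite{Cai2019} takes as input. Under (A3), the coefficients without a common bound are exactly those for which every $d$ fails with Cauchy noise.

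Several questions remain. We have not determined the smallest common run length in general. Innovations that violate (A3) are covered only for the coefficients in Theorem \ref{thm:atom}. Our proofs also use causality and the geometric decay of the weights, so non-causal and long memory models require other arguments.

\appendix

\section{Proof}\label{sec:proof}

The constants $C$ and $c$ may depend on the coefficients and on the innovation law, and may change from line to line. Fix $\rho<1$ strictly larger than the moduli of all roots, and $C_0$ with $|\psi_j|\le C_0\rho^j$. For $t\ge0$, split $X_t=H_t+V_t$, where
$$
H_t=\sum_{j\ge0}\psi_{j+t}Z_{-j},\qquad V_t=\sum_{j=0}^{t-1}\psi_jZ_{t-j}.
$$
The sequence $(H_t)$ is $\F_0$-measurable and $(V_t)$ is independent of $\F_0$. By (A2),
\begin{equation}\label{eq:W}
|H_t|\le\rho^tW,\qquad W:=C_0\sum_{j\ge0}\rho^j|Z_{-j}|<\infty\quad\text{a.s.}
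\end{equation}

Let $z_-<z_+$ be the endpoints of the law of $Z$. If $x^*<\infty$, then $z_+$ is finite, and $z_-$ is finite unless all weights are non-negative. In this case put $y_j(z)=\psi_j(z_+-z)$ if $\psi_j\ge0$, and $y_j(z)=\psi_j(z_--z)$ if $\psi_j<0$. The upper endpoint of a convergent sum of independent variables is here the sum of their upper endpoints. Therefore
\begin{equation}\label{eq:Y}
x^*-X_t=\sum_{j\ge0}y_j(Z_{t-j}),\qquad y_j(Z)\ge0\quad\text{a.s.}
\end{equation}
The lemmas in Appendix \ref{sec:lem} use only this notation and do not depend on the theorems.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:mix}}\\
H\"older continuity is Lemma \ref{lem:holder}. The rest is a truncation argument of the kind used in \cite{Rootzen1986}. If $W\le\rho^{-l/2}$, then $|X_t-V_t|\le\rho^{t/2}$ for all $t\ge l$. Hence the probability that $\one\{X_t>u\}\ne\one\{V_t>u\}$ for some $t\ge l$ is at most
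$$
\P(W>\rho^{-l/2})+\sum_{t\ge l}\P(|X_t-u|\le\rho^{t/2})\le\P(W>\rho^{-l/2})+C\rho^{\beta l/2}=:\epsilon_l ,
$$
uniformly in $u$. Since $(V_t)$ is independent of $\F_0$, we get $\alpha_{n,l}\le\alpha(l)\le2\epsilon_l\to0$. If $\E|Z|^\delta<\infty$, where we may take $\delta\le1$, then $\E W^\delta<\infty$ and $\epsilon_l$ decays geometrically.
\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}}\\
Clearly (i) implies (ii). To see that (ii) implies (iii), suppose that $G(d,1)$ fails. Then there are $b=\psi^\pm$, indices $j$ and $i\ge j+d$, and numbers $x,y$ with
$$
\max_{j<l<j+d}b_l<x<y<\min(b_j,b_i).
$$
The variables $X_t-\psi_{j+t}Z_{-j}$, $0\le t\le i-j$, are independent of $Z_{-j}$. So, conditionally on $u/y<\pm Z_{-j}<u/x$, the event $\{X_0>u\ge M_{1,d-1},\,X_{i-j}>u\}$ has probability tending to one as $u\to\infty$. For Cauchy noise, the conditioning event has probability asymptotic to $(y-x)/(\pi u)$, while $\Fb(u)\sim\sum_j|\psi_j|/(\pi u)$. Thus $D^{(d)}(u_n)$ fails.

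If (iii) holds, then all large $d$ satisfy \eqref{eq:rule}, by Lemma \ref{lem:reg}(b) and (c) and the summability of $(w_j)$. It remains to derive \eqref{eq:Dd} from \eqref{eq:rule}, (A2) and (A3).

First let $x^*<\infty$. By \eqref{eq:Y}, $x^*-X_t\ge z_+-Z_t$. For fixed $T$, (A3) gives
$$
\P(M_{1,T}>u\mid X_0>u)\le T\,\P(z_+-Z<x^*-u)\to0 .
$$
Together with Lemma \ref{lem:late}(b), this yields \eqref{eq:Dd} with $d=1$, and so with every $d$. Note that \eqref{eq:rule} was not used in this case.

From now on let $x^*=\infty$. By \eqref{eq:rule}, we can choose $\eta\in(0,1)$ and $\Lambda\in(1,1/\rho)$ such that
$$
\kappa_1:=\max\Big\{(1+\eta)\sum_{j\ge0}\Lambda^jw_{j+d},\ \ (1+\eta)\kappa+\eta\Big\}<1 .
$$
Let $J^\pm$ be the set of $j\ge0$ such that $\psi_i^\pm>0$ for some $i\ge j$. Define
\begin{equation}\label{eq:A}
A_j^\pm=\{\pm a_\pm Z_{-j}>(1+\eta)\Lambda^ju\},\quad j\in J^\pm,\qquad\text{and}\qquad A=\bigcup_{\pm}\bigcup_{j\in J^\pm}A_j^\pm .
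\end{equation}

\emph{Step 1: no large innovation.} On $A^c$ we have
\begin{equation}\label{eq:small}
\psi_{j+t}Z_{-j}\le(1+\eta)\Lambda^jw_{j+t}\,u\qquad\text{for all }j,t\ge0 .
\end{equation}
For $t\ge d$, $\sum_j\Lambda^jw_{j+t}\le\Lambda^{d-t}\sum_j\Lambda^jw_{j+d}$. Hence, on $A^c$,
\begin{equation}\label{eq:H1}
H_t\le\kappa_1\Lambda^{d-t}u,\qquad t\ge d .
\end{equation}

\emph{Step 2: the probability of a large innovation.} We claim that
\begin{equation}\label{eq:sumA}
\sum_\pm\sum_{j\in J^\pm}\P(A_j^\pm)=O(\Fb(u)).
\end{equation}
Fix a sign with $a_\pm>0$. There is a constant $C$ such that, for all real $y$,
\begin{equation}\label{eq:count}
\#\{j\in J^\pm:\Lambda^j<y\}\le C\,\#\{i:\ y\psi_i^\pm>a_\pm\}.
\end{equation}
Indeed, the left side vanishes for $y\le1$, and the count on the right is at least one for $y>1$. This settles the case of a finite $J^\pm$. Otherwise, $\psi^\pm$ has infinite support and is regular by Lemma \ref{lem:reg}(b). The count on the right is then at least $c\log y-C$ by Lemma \ref{lem:reg}(c), while the left side is at most $1+\log y/\log\Lambda$. This proves \eqref{eq:count}.

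Insert $y=\pm a_\pm Z/((1+\eta)u)$ in \eqref{eq:count} and take expectations. The left side of \eqref{eq:sumA} is then bounded by $C\sum_i\P(\psi_iZ>(1+\eta)u)$, and Lemma \ref{lem:jump} gives the claim.

\emph{Step 3: the effect of a large innovation.} Put
$$
R_j=C_0\sum_{i\ge0,\,i\ne j}\rho^i|Z_{-i}|+\max_{0\le t<d}|V_t| .
$$
This variable is independent of $Z_{-j}$, and is at most $W+\max_{t<d}|V_t|$ for every $j$. By \eqref{eq:sumA},
\begin{equation}\label{eq:two}
\sum_\pm\sum_{j\in J^\pm}\P(A_j^\pm,\ R_j>\eta u)=o(\Fb(u)).
\end{equation}
Now suppose that $A_j^\pm$ occurs, that $R_j\le\eta u$, and that $X_0>u\ge M_{1,d-1}$. Write $b=\psi^\pm$ and $z=|Z_{-j}|$, so that the positive part of $\psi_iZ_{-j}$ is $b_iz$. Since $|X_t-\psi_{j+t}Z_{-j}|\le R_j$ for $0\le t<d$,
$$
b_jz>(1-\eta)u,\qquad\max_{j<l<j+d}b_lz\le(1+\eta)u .
$$
For $t\ge d$, Condition $G(d,\kappa)$ gives $\min(b_j,b_{j+t})z\le\kappa(1+\eta)u<(1-\eta)u$. The minimum is therefore $b_{j+t}$, and
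$$
b_{j+t}z\le\kappa(1+\eta)u,\qquad t\ge d .
$$
In particular, $b_iz\le2u$ for all $i>j$. By \eqref{eq:decay}, it follows that $b_{j+t}z\le C\rho^tu$ for all $t\ge1$. Finally, $H_t\le b_{j+t}z+\rho^tR_j$. Thus
\begin{equation}\label{eq:H2}
H_t\le u\min(\kappa_1,C\rho^t),\qquad t\ge d,
\end{equation}
with a constant $C$ that does not depend on $j$ or $u$.

\emph{Step 4: conclusion.} Let $B_u=\{H_t\le u\min(\kappa_1,K\Lambda^{-t})\text{ for all }t\ge d\}$. For a sufficiently large constant $K$, relations \eqref{eq:H1}, \eqref{eq:two} and \eqref{eq:H2} show that
$$
\P(X_0>u\ge M_{1,d-1},\ B_u^c)=o(\Fb(u)).
$$
By Lemma \ref{lem:late}(a), also $\P(X_0>u,\,B_u,\,M_{d,r}>u)=o(\Fb(u))$. Hence \eqref{eq:Dd} is proved.
\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:coef}}\\
The negative statements are given by the models \eqref{eq:ar4} and \eqref{eq:six}. For the positive ones we use the notation of Lemmas \ref{lem:class} and \ref{lem:reg}. By Lemma \ref{lem:reg}(a) and (c), it suffices to show that $E^+$ and $E^-$ are finite. We treat $E^+$, the other case being symmetric. A null class, or a class with $\max f_\nu<0$, contains only finitely many positive weights. So consider a class with $\max f_\nu=0$. By Lemma \ref{lem:class}, three distinct roots have modulus $\varrho_\nu$ and multiplicity larger than $e_\nu$.

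In case (a), there is no such class. In case (b), these three roots are simple and there are no others. The remainder $o(1)$ in \eqref{eq:class} then vanishes for large $j$, so that $\psi_j\le0$ for all large $j$ in the class.

In case (c), $e_\nu=0$. We argue as in \cite{OW2014b}, using the following consequence of the theorem on sums of $S$-units (\cite{Evertse1984}).
\begin{quote}
Let $c_1,\dots,c_h$ and $\mu_1,\dots,\mu_h$ be non-zero algebraic numbers, such that no ratio $\mu_i/\mu_l$ with $i\ne l$ is a root of unity. Then, for every $\epsilon>0$ and all large $m$,
$|\sum_ic_i\mu_i^m|\ge e^{-\epsilon m}\max_i|\mu_i|^m$.
\end{quote}
A proof is given in the appendix of \cite{FH2021} for algebraic integers $\mu_i$ with $\max_i|\mu_i|>1$. The general case follows on multiplying all $\mu_i$ by a suitable integer.

By \eqref{eq:expand}, there is an $\epsilon>0$ such that
$$
\psi_{\nu+Nm}=\sum_ic_i\mu_i^m+O(e^{-2\epsilon m}\varrho_\nu^{Nm}),
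$$
where the $c_i$ are non-zero algebraic numbers and the $\mu_i$ are distinct algebraic numbers of modulus $\varrho_\nu^N$. The ratios of the $\mu_i$ lie in the torsion-free group $\Gamma^N$, so the quoted result applies. The sum is a positive multiple of $f_\nu(\zeta^m)\le0$. It is therefore at most $-e^{-\epsilon m}\varrho_\nu^{Nm}$ for large $m$, and $\psi_{\nu+Nm}<0$ eventually.
\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:atom}}\\
\emph{The case $x^*=\infty$.} With $N$ as in Lemma \ref{lem:class}, the roots of largest modulus have distinct $N$th powers. Their terms cannot cancel in \eqref{eq:expand}. So every class has $\varrho_\nu$ equal to this modulus, which is shared by at most two roots. As in case (a) above, $E^+$ and $E^-$ are finite, and Theorem \ref{thm:main} provides a common $d$.

For the AR(1) model, let $h=1$ if $\phi_1>0$ and $h=2$ otherwise. Choose $\eta>0$ with $|\phi_1|(1+\eta)<1$. We have $H_t=\phi_1^tX_0$ and $\P(X_0>u,\,|V_h|>\eta u)=o(\Fb(u))$. If $X_0>u\ge X_h$ and $|V_h|\le\eta u$, then $H_t\le|\phi_1|^{t-h}(1+\eta)u$ for all $t>h$. Lemma \ref{lem:late}(a) gives \eqref{eq:Dd} with $d=h+1$.

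\emph{The case $x^*<\infty$.} Put $Y_t=x^*-X_t$ and $\epsilon=x^*-u$. By Lemma \ref{lem:late}(b), it suffices to find a $d$, depending only on the weights, such that
\begin{equation}\label{eq:fixedt}
\P(X_0>u\ge M_{1,d-1},\ X_t>u)=o(\Fb(u))\qquad\text{for each fixed }t\ge d .
\end{equation}

Suppose that the roots of largest modulus are $\varrho e^{\pm\mathrm i\omega}$, with $\omega/\pi$ irrational. Then $\psi_j=j^e\varrho^j\{c\cos(j\omega+\varphi)+o(1)\}$ for some integer $e\ge0$, $c>0$ and $\varphi$. By equidistribution, for each $t\ge1$ there is a $j$ with $\psi_j>0>\psi_{j+t}$. By \eqref{eq:Y},
$$
Y_0+Y_t\ge y_j(Z_{-j})+y_{j+t}(Z_{-j})\ge\min(\psi_j,-\psi_{j+t})(z_+-z_-)>0 .
$$
So \eqref{eq:fixedt} holds with $d=1$.

Suppose next that a real root $\lambda$ alone has the largest modulus. Let $h=1$ if $\lambda>0$ and $h=2$ otherwise. Since $\psi_{j+h}/\psi_j\to\lambda^h\in(0,1)$, there is a $j_0$ such that
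$$
\psi_j\ne0\quad\text{and}\quad0<\psi_{j+h}/\psi_j\le1\qquad\text{for }j\ge j_0 .
$$
Put $d=h+\max(j_0,1)$ and fix $t\ge d$. For the AR(1) model we take $j_0=0$, so that $d=h+1$.

Each sign that occurs among the weights occurs at an index $j<j_0+h\le t$. If $\P(y_j(Z)=0)=0$ for one of these indices, then $\P(X_t>u\mid\F_0)\le\P(y_j(Z)<\epsilon)\to0$, which gives \eqref{eq:fixedt}. Otherwise $\P(y_j(Z)=0)>0$ for all $j$. By independence, for each fixed $j$,
$$
\P(Y_0<\epsilon,\ y_j(Z_{-j})>0)\le\frac{\P(0<y_j(Z)<\epsilon)}{\P(y_j(Z)=0)}\,\P(Y_0<\epsilon)=o(\Fb(u)),
$$
and the same holds at time $t$. In \eqref{eq:fixedt} we may therefore assume that
$$
y_j(Z_{-j})=y_j(Z_{t-j})=0\qquad\text{for all }j\le t+j_0+h .
$$
Let $j<j_0+h$. In $X_t$, the innovations $Z_{h-j}$ and $Z_{-j}$ carry the weights $\psi_{t+j-h}$ and $\psi_{t+j}$. These are non-zero and of equal sign, so both innovations equal the same endpoint. Hence $y_j(Z_{h-j})=y_j(Z_{-j})=0$. For $j\ge j_0+h$ we have $y_j(Z_{h-j})\le y_{j-h}(Z_{h-j})$. Summing over $j$ gives $Y_h\le Y_0<\epsilon$. As $1\le h\le d-1$, this contradicts $M_{1,d-1}\le u$, and \eqref{eq:fixedt} follows.

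The larger of the run lengths found in the two cases is valid for all innovation laws.
\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:light}}\\
By Proposition \ref{prop:chm}, it suffices to prove \eqref{eq:Dd} with $d=1$. For $x^*<\infty$ this was done in the proof of Theorem \ref{thm:main}. So let $x^*=\infty$.

\emph{Step 1: reduction to fixed lags.} Define $A$ by \eqref{eq:A}, with $\eta=1$ and any $\Lambda\in(1,1/\rho)$. By (A4) and Lemma \ref{lem:jump}, for each sign with $a_\pm>0$ and all large $u$,
$$
\sum_{j\in J^\pm}\P(A_j^\pm)\le2\P(\pm a_\pm Z>2u)=o\big(\P(\pm a_\pm Z>3u/2)\big)=o(\Fb(u)).
$$
On $A^c$, \eqref{eq:small} gives $H_t\le C\rho^tu$. Choose $T$ with $C\rho^T\le1/2$. By Lemma \ref{lem:late}(a), $\P(X_0>u,\,M_{T,r}>u)=o(\Fb(u))$. It remains to prove
\begin{equation}\label{eq:AI}
\P(X_0>u,\ X_t>u)=o(\Fb(u))\qquad\text{for each fixed }t\ge1 .
\end{equation}

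\emph{Step 2: rapid variation of $\Fb$.} By \eqref{eq:small}, there are constants $J$ and $K\ge1$ such that, on $A^c$, $\sum_{j>J}\psi_jZ_{-j}\le u/2$ and $\psi_jZ_{-j}\le Ku$ for all $j$. With $c_1=1/(2J+2)$, we get
\begin{equation}\label{eq:some}
\{X_0>u\}\cap A^c\subset\bigcup_{j\le J}\{c_1u<\psi_jZ_{-j}\le Ku\}.
\end{equation}
Fix $\epsilon\in(0,1)$ and $j\le J$ with $\psi_j\ne0$. Condition on $U=X_0-\psi_jZ_{-j}$, and put $y=\max\{c_1u,(1+\epsilon)u-U\}$. The event $\{X_0>(1+\epsilon)u,\ c_1u<\psi_jZ_{-j}\le Ku\}$ is impossible unless $y<Ku$. In that case $(1-\epsilon/K)y\ge y-\epsilon u\ge u-U$. By (A4), its conditional probability is at most
$$
\P(\psi_jZ_{-j}>y\mid U)\le o(1)\,\P\big(\psi_jZ_{-j}>(1-\epsilon/K)y\mid U\big)\le o(1)\,\P(X_0>u\mid U).
$$
The factor $o(1)$ is uniform because $y\ge c_1u$. Taking expectations and using \eqref{eq:some}, we obtain
\begin{equation}\label{eq:rapid}
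\Fb((1+\epsilon)u)=o(\Fb(u)).
\end{equation}

\emph{Step 3: rearrangement.} Set $\psi_j=0$ for $j<0$, so that $X_s=\sum_{j\in\Z}\psi_{j+s}Z_{-j}$. Interchanging $Z_{-i}$ and $Z_{-j}$ preserves the law of the innovations and adds $(\psi_{i+s}-\psi_{j+s})(Z_{-j}-Z_{-i})$ to $X_s$. By \eqref{eq:rapid}, for all $i,j,s$ and $\epsilon\in(0,1)$,
\begin{equation}\label{eq:swap}
\P\big(X_s>u,\ (\psi_{i+s}-\psi_{j+s})(Z_{-j}-Z_{-i})>\epsilon u\big)=o(\Fb(u)).
\end{equation}
Suppose that \eqref{eq:AI} fails for some $t$, so that $\P(X_0>u,X_t>u)\ge c\Fb(u)$ along a sequence $u\to\infty$. Conditionally on this event and along a subsequence, $(Z_{-j}/u)_{j\in\Z}$ converges in law in the compact space $[-\infty,\infty]^{\Z}$. Call the limit $(x_j)$. Almost surely, for $s\in\{0,t\}$ and all $i,j$:
\begin{itemize}
\item[(1)] $x_i>x_j$ implies $\psi_{i+s}\ge\psi_{j+s}$, by \eqref{eq:swap};
\item[(2)] $\psi_{j+s}=0$ implies $x_j=0$, because $Z_{-j}$ is then independent of $X_s$;
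\item[(3)] some $x_j$ is non-zero, by \eqref{eq:some}.
\end{itemize}
Some weights vanish by our convention. So (1) and (2) show that $\psi_j$ and $\psi_{j+t}$ have the strict sign of $x_j$ whenever $x_j\ne0$.

Suppose that $S=\{j:x_j>0\}$ is not empty, and let $j_1$ be the smallest index of a positive weight. Since $\psi_{j_1-t}\le0$, we have $j_1-t\notin S$. By (1) with $s=t$, $\psi_{i+t}\ge\psi_{j_1}>0$ for all $i\in S$. Hence $S$ is finite. By (1) and the distinctness of the non-zero weights, each of $S$ and $S+t$ is the set of indices of the $|S|$ largest weights. Thus $S=S+t$, which is impossible for a finite non-empty set. The same argument with the signs reversed shows that $\{j:x_j<0\}$ is empty. This contradicts (3), and \eqref{eq:AI} is proved.
\hfill$\square$

\section{Lemmas and a proposition}\label{sec:lem}

The first two lemmas concern the weights and assume only (A1). The decomposition in the first is standard in the study of linear recurrences, cf.\ \cite{BG2007,OW2014b}.

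\begin{lemma}\label{lem:class}
There are an integer $N\ge1$, a torus $\T$ (possibly a point), and an element $\zeta\in\T$ whose powers are dense, with the following properties. Each residue class $\nu\in\{0,\dots,N-1\}$ either is \emph{null}, meaning that $\psi_{\nu+Nm}=0$ for large $m$, or satisfies
\begin{equation}\label{eq:class}
\psi_j=g_\nu(j)\{f_\nu(\zeta^m)+o(1)\},\qquad j=\nu+Nm\to\infty .
\end{equation}
Here $g_\nu(j)=(j+1)^{e_\nu}\varrho_\nu^j$, where $e_\nu\ge0$ is an integer and $\varrho_\nu$ is the modulus of a root, and $f_\nu\not\equiv0$ is a real trigonometric polynomial on $\T$. Not all classes are null. If $\max f_\nu=0$ or $\min f_\nu=0$, then three distinct roots have modulus $\varrho_\nu$ and multiplicity larger than $e_\nu$.
\end{lemma}

\noindent{\bf Proof}~~Let $\lambda_1,\dots,\lambda_h$ be the distinct roots. By partial fractions, $\psi_j=\sum_iP_i(j)\lambda_i^j$ for $j>q$, where $P_i$ is a non-zero polynomial of degree less than the multiplicity of $\lambda_i$. Let $\Gamma$ be the multiplicative group generated by the numbers $\lambda_i/|\lambda_i|$, and let $N$ be the order of its torsion subgroup. The group $\Gamma^N$ of $N$th powers is torsion-free.

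Put $\zeta=(\lambda_i^N/|\lambda_i|^N)_{i\le h}$ and let $\T$ be the closed group generated by $\zeta$. Evaluation at $\zeta$ identifies the character group of $\T$ with $\Gamma^N$. So $\T$ is connected, that is, a torus. Collecting equal $N$th powers of roots gives, for large $m$,
\begin{equation}\label{eq:expand}
\psi_{\nu+Nm}=\sum_{\mu\in\{\lambda_1^N,\dots,\lambda_h^N\}}Q_{\nu,\mu}(m)\,\mu^m ,
\end{equation}
with polynomials $Q_{\nu,\mu}$. If they all vanish, the class is null. This cannot happen for every $\nu$, since $\Xi/\Phi$ is not a polynomial.

For a class that is not null, let $\varrho_\nu^N$ be the largest $|\mu|$ with $Q_{\nu,\mu}\ne0$. Let $e_\nu$ be the largest degree among the terms of this modulus. The terms of this modulus and degree give \eqref{eq:class}, where $f_\nu$ is a combination of distinct characters with non-zero coefficients. It is real because the terms are real or come in conjugate pairs.

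If $f_\nu$ has one sign and vanishes somewhere, then it has non-zero mean and is not constant. It therefore involves the trivial character, a non-trivial character and the conjugate of the latter. These three are distinct because $\Gamma^N$ is torsion-free. They come from three distinct roots with the stated properties.
\hfill$\square$

\medskip
We shall use two classical facts. First, the sequence $(\zeta^m)$ is equidistributed in $\T$, uniformly in the starting index. In particular, its visits to a non-empty open set have bounded gaps. Second, the zero set of $f_\nu$ has Haar measure zero, since $f_\nu$ is analytic and $\T$ is connected.

Call $b=\psi^\pm$ \emph{regular} if it has finite support, or if there are constants $C,L$ and a function $g$ among the $g_\nu$ such that, for all $j\ge0$,
\begin{equation}\label{eq:env}
b_j\le Cg(j)\qquad\text{and}\qquad g(j)\le C\max_{j<i\le j+L}b_i .
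\end{equation}
Let $E^\pm$ be the set of $j$ with $\psi_j^\pm>0$ that lie in a null class or in a class with $\pm f_\nu\le0$ on $\T$.

\begin{lemma}\label{lem:reg}
\begin{itemize}
\item[(a)] If $E^\pm$ is finite, then $\psi^\pm$ is regular.
\item[(b)] If $G(d,1)$ holds for some $d$, then $\psi^+$ and $\psi^-$ are regular.
\item[(c)] If $b=\psi^\pm$ is regular, there are constants $C,L$ such that
\begin{equation}\label{eq:decay}
b_{j+t}\le C\rho^t\max_{j<i\le j+L}b_i,\qquad j\ge0,\ t\ge1 .
\end{equation}
If in addition $b$ has infinite support, then $\#\{i:b_i>x\}\ge c\log(1/x)-C$ for all $x>0$. If both $\psi^+$ and $\psi^-$ are regular, then $G(d,1/2)$ holds for all large $d$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof}~~By symmetry we consider $b=\psi^+$ and $E=E^+$. Call a class \emph{positive} if it is not null and $\max f_\nu>0$. If there is no positive class, then $E$ is the support of $b$.

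Otherwise, let $g=g_\nu$ be an asymptotically largest function among those of the positive classes. The first inequality in \eqref{eq:env} then holds for all $j\notin E$. The visits of $\zeta^m$ to $\{f_\nu>\frac12\max f_\nu\}$ have bounded gaps. So, for suitable $L$ and $c$, every interval $(j,j+L]$ with $j\ge0$ contains an $i$ with $b_i\ge cg(i)\ge c\varrho_\nu^Lg(j)$. This is the second inequality in \eqref{eq:env}. Part (a) follows.

For (b), let $\eta>0$. All sufficiently large elements $j=\nu+Nm$ of $E$ lie in classes that are not null, and satisfy $|f_\nu(\zeta^m)|\le\eta$. The Haar measure of the closed set $\{|f_\nu|\le\eta\}$ tends to zero with $\eta$. By uniform equidistribution, there is an $L'$ such that every interval $[i-L',i)$ with $i$ large contains $d$ consecutive integers outside $E$.

If there is no positive class, then $b$ vanishes on these runs, and $G(d,1)$ forces its support to be finite. If there is a positive class, fix $j_*$ with $b_{j_*}>0$. On the run in $[i-L',i)$ we have $b\le C'g(i)$, with $C'$ independent of $i$. For large $i$, we have $j_*<i-L'$ and $b_{j_*}>C'g(i)$. If also $b_i>C'g(i)$, the set $\{j:b_j>C'g(i)\}$ would have elements on both sides of the run and none in it. This contradicts $G(d,1)$. Hence $b_i\le C'g(i)$ for all large $i$, and $b$ is regular.

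For (c), suppose first that $b$ has finite support. Then \eqref{eq:decay} holds with any $L$ beyond the support and $C=\rho^{-L}$. Otherwise, \eqref{eq:decay} follows from \eqref{eq:env}, because $g(j+t)\le(t+1)^{e_\nu}\varrho_\nu^tg(j)\le C\rho^tg(j)$. Moreover, each of the disjoint intervals $(mL,(m+1)L]$ contains an $i$ with $b_i\ge\varrho_\nu^{mL}/C$, which gives the lower bound on the count. Finally, \eqref{eq:decay} for both signs implies $G(d,1/2)$ as soon as $d>L$ and $C\rho^d\le1/2$.
\hfill$\square$

\medskip
The next three lemmas assume (A1) and (A2). The first uses the classical device of extracting a Bernoulli component from a random variable, cf.\ \cite{AGKW2009}.

\begin{lemma}\label{lem:holder}
There are $C$ and $\beta\in(0,1]$ such that $\P(|X_0-x|\le\delta)\le C\delta^\beta$ for all $x\in\mathbb R$ and $\delta>0$.
\end{lemma}

\noindent{\bf Proof}~~Take a class $\nu$ that is not null. For suitable $c$ and $C$, the indices $j$ in this class with $cg_\nu(j)\le|\psi_j|\le Cg_\nu(j)$ form an infinite set with bounded gaps. By thinning it, we find $j_1<j_2<\cdots$ with bounded differences, and a $\gamma\in(0,1)$, such that
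$$
|\psi_{j_{m+1}}|\le|\psi_{j_m}|/9\qquad\text{and}\qquad|\psi_{j_m}|\ge\gamma^m\qquad\text{for all }m\ge1 .
$$

Choose two points of the support of $Z$, at distance $2a>0$. Let $P_0$ and $P_1$ be the conditional laws of $Z$ on the intervals of radius $a/2$ around the lower and the upper point. For some $\pi_0>0$, the law of $Z$ dominates $\pi_0(P_0+P_1)/2$. With probability $\pi_0$, draw $U$ from $P_0$ and $U+B$ from $P_1$. Otherwise, put $B=0$ and draw $U$ from the normalized remainder. If $\varepsilon$ is an independent fair coin with values in $\{0,1\}$, then
$$
U+\varepsilon B\overset{d}{=}Z,\qquad B\in\{0\}\cup[a,3a],\qquad\P(B\ne0)=\pi_0 .
$$

Represent $Z_{-j_1},\dots,Z_{-j_K}$ in this way, and condition on everything except the $K$ coins. Then $X_0$ is a constant plus $\sum_{m\in S}\varepsilon_m\psi_{j_m}B_m$, where $S=\{m\le K:B_m\ne0\}$. For $m\in S$, the numbers $|\psi_{j_l}|B_l$ with $l>m$ add up to at most $\frac38|\psi_{j_m}|B_m$. Distinct patterns $(\varepsilon_m)_{m\in S}$ therefore give values that are more than $a\gamma^K/2$ apart. Hence
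$$
\P(|X_0-x|\le a\gamma^K/4)\le\E\,2^{-|S|}=(1-\pi_0/2)^K
$$
for every $K\ge1$, and the lemma follows.
\hfill$\square$

\begin{lemma}\label{lem:late}
\begin{itemize}
\item[(a)] Let $x^*=\infty$. Fix $d\ge1$, $K>0$ and $\kappa,\lambda\in(0,1)$, and put
$$
B_u=\{H_t\le u\min(\kappa,K\lambda^t)\text{ for all }t\ge d\}.
$$
Then $\P(X_0>u,\,B_u,\,M_{d,r}>u)=o(\Fb(u))$ as $u\to\infty$ and $r\Fb(u)\to0$.
\item[(b)] Let $x^*<\infty$. Then $\P(M_{T,r}>u\mid X_0>u)\le2r\Fb(u)+C\rho^{\beta T}$ for all $u<x^*$ and $T,r\ge1$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof}~~Let $W_0$ be a median of $W$. By \eqref{eq:W} and independence, $\P(V_t>u-\delta)\le2\P(X_t>u-\delta-W_0\rho^t)$ for $\delta\ge0$. Lemma \ref{lem:holder} gives
\begin{equation}\label{eq:V}
\P(V_t>u-\delta)\le2\Fb(u)+C(\delta^\beta+\rho^{\beta t}).
\end{equation}
In case (b), $H_t\le C\rho^t$ almost surely. Apply \eqref{eq:V} with $\delta=C\rho^t$ and sum over $T\le t\le r$.

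In case (a), the event $\{X_0>u\}$ is independent of $(V_t)$. It thus suffices to show that
$$
\P\big(V_t>u-u\min(\kappa,K\lambda^t)\text{ for some }1\le t\le r\big)\to0 .
$$
Let $T=\lceil2\log u/\log(1/\lambda)\rceil$. If $V_t>(1-\kappa)u$ for some $t\le T$, then one of $|Z_1|,\dots,|Z_T|$ exceeds $cu$, where $c=(1-\kappa)/\sum_j|\psi_j|$. This has probability at most $T\,\P(|Z|>cu)$, which tends to zero because $\E\log^+|Z|<\infty$. For $t>T$ we have $u\lambda^t\le\lambda^{t/2}$. By \eqref{eq:V}, these times contribute at most
$$
2r\Fb(u)+C\sum_{t>T}(\lambda^{\beta t/2}+\rho^{\beta t})\to0 .
$$
\hfill$\square$

\begin{lemma}\label{lem:jump}
For each $\eta>0$, $\ \sum_{j\ge0}\P(\psi_jZ>(1+\eta)u)\le(1+o(1))\Fb(u)$ as $u\to\infty$.
\end{lemma}

\noindent{\bf Proof}~~The events $\{\psi_jZ_{-j}>(1+\eta)u,\ \sum_{i\ne j}|\psi_iZ_{-i}|\le\eta u\}$, $j\ge0$, are disjoint subsets of $\{X_0>u\}$. By independence, the $j$th has probability at least $\P(\psi_jZ>(1+\eta)u)\,\P(W\le\eta u)$.
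\hfill$\square$

\medskip
Recurrences whose terms take one of the two signs on an infinite set of density zero are discussed in \cite{BG2007}. The last result shows that this can happen for the weights of a pure autoregression of order four.

\begin{proposition}\label{prop:ar4}
For a dense set of $\omega\in(0,\pi)$, the AR(4) model with roots \eqref{eq:ar4} violates $G(d,1)$ for every $d$.
\end{proposition}

\noindent{\bf Proof}~~By partial fractions, $2^j\psi_j=c_0+2\,\mathrm{Re}(c_1e^{\mathrm ij\omega})+c_2s^j$ for $j\ge0$, where
$$
\frac1{c_0}=(1-s)|1-e^{\mathrm i\omega}|^2,\qquad
\frac1{c_1}=(1-e^{-\mathrm i\omega})(1-e^{-2\mathrm i\omega})(1-se^{-\mathrm i\omega}),
$$
and $1/c_2=(1-1/s)|1-e^{\mathrm i\omega}/s|^2<0$. The equation defining $s$ gives
$$
\cos^2(\omega/2)\,|1-se^{\mathrm i\omega}|^2=\cos^2(\omega/2)\{(1-s)^2+4s\sin^2(\omega/2)\}=(1-s)^2 ,
$$
which is equivalent to $2|c_1|=c_0$. Since $s$ depends continuously on $\omega$, we can choose a continuous argument $\varphi(\omega)$ of $c_1$. Then
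$$
2^j\psi_j=c_0\{1+\cos(j\omega+\varphi(\omega))\}+c_2s^j .
$$
As $\omega$ runs through a compact interval of positive length, $j\omega+\varphi(\omega)$ passes through an odd multiple of $\pi$, provided that $j$ is large. At such a point $\psi_j<0$. The open set $\bigcup_{j\ge J}\{\omega:\psi_j<0\}$ is therefore dense for every $J$.

By Baire's theorem, there is a dense set of $\omega$ such that $\omega/\pi$ is irrational and infinitely many weights are negative. For such an $\omega$, $\cos(j\omega+\varphi(\omega))\to-1$ along the indices of the negative weights. By equidistribution, these indices have density zero, so the gaps between them are unbounded. Hence $G(d,1)$ fails for every $d$.
\hfill$\square$

\end{document}
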